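# The Regret Exponent of Bayesian Clustering for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that clusters states in order to learn faster must also spend experience checking its clusters. We determine how this cost grows for TCRL-Theoretic, the posterior sampling algorithm of Mandel et al. [2016]. Their Bayesian regret bound grows as $\sqrt T$, as do the sharpest later bounds for general priors. We show that with $m$ relative outcomes the unmodified algorithm has Bayesian regret $\tilde O(T^{1/(m+1)})$, uniformly over reward and transition functions. The exponent is never more than $1/3$, and it holds for every prior over clusterings with uniformly distributed cluster parameters. For TCRL-Theoretic on a balanced tree, the leading term is only polylogarithmic in the number of states. A lower bound under the same prior shows that no algorithm has a smaller exponent.

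## 1 Introduction

Sharing data between similar states can speed up reinforcement learning, but an agent is rarely told which states are similar. Bayesian clustering treats the grouping as one more unknown. Before each episode the agent samples a clustering and its dynamics from the posterior, and acts optimally for the sample.

Mandel et al. [2016] made this approach efficient by restricting the clusterings to those suggested by a tree over the states. Their main theorem bounds the Bayesian regret of the resulting algorithm, TCRL-Theoretic, by

$$O\big((r_{max}-r_{min})\,\tau|\mathcal S|\sqrt{|\mathcal A|T\log(|\mathcal S||\mathcal A|T)}\big)$$

after $T$ steps in episodes of length $\tau$. This bound is inherited from an analysis that holds for all priors. That analysis has since been sharpened [Goo and Hong, 2026], but no bound valid for all priors can improve on $\sqrt T$.

We show that clustering priors have a different rate, set by the number $m$ of relative outcomes. Over $K$ episodes we prove three results.

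- Posterior sampling with any prior over clusterings, and uniform priors on the cluster parameters, has Bayesian regret $\tilde O(K^{1/(m+1)})$ (Theorem 4.3).
- For TCRL-Theoretic with a tree of depth $D$ and rewards in $[0,1]$, the leading term is $\tilde O(\tau|\mathcal A|D^2K^{1/(m+1)})$ for fixed $m$. The remaining term is polynomial in the problem size and polylogarithmic in $K$ (Theorem 4.4).
- Under the TCRL-Theoretic prior, every algorithm has regret $\Omega(\tau K^{1/(m+1)})$ on some seven-state problem (Theorem 5.1).

The exponent has a simple intuition. Suppose two states look alike at resolution $\epsilon$. Checking whether they differ takes about $\epsilon^{-2}$ episodes and can cost $\epsilon$ in each. They are this close without being equal with prior probability about $\epsilon^{m-1}$, so skipping the check costs about $K\epsilon^m$. The two costs balance at $K^{1/(m+1)}$. Most of our work goes into showing that nothing else in an MDP costs more.

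## 2 Setting and Background

We use the relative outcome formulation [Leffler *et al.*, 2007; Mandel *et al.*, 2016]. Let $\mathcal X=\mathcal S\times\mathcal A$ and $N=|\mathcal X|$, and let the outcomes be $1,\dots,m$ with $m\ge2$. Visiting a pair $x$ produces an observed outcome drawn from an unknown distribution $\theta_x$. The reward and next state are known functions of the pair and the outcome.

Episodes begin at a fixed state and last $\tau$ steps, unless a known terminal state is reached first. All episode returns lie in an interval of length $\Lambda$. One can take $\Lambda=\tau(r_{max}-r_{min})$, counting zero as a possible reward if episodes can end early.

A policy maps states and time steps to actions. We write $V^\sigma(\theta)$ for the expected return of policy $\sigma$, and $\pi(\theta)$ for an optimal policy, with ties broken by a fixed rule. With $K=\lceil T/\tau\rceil$, the regret of playing $\pi_1,\dots,\pi_K$ is

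$$R(T)=\sum_{k=1}^K\big(V^{\pi(\theta)}(\theta)-V^{\pi_k}(\theta)\big).$$

The Bayesian regret $\mathbb E R(T)$ also averages over the prior.

**Clustering priors** A clustering prior draws a partition $\mathcal C$ of $\mathcal X$ from an arbitrary distribution. Each cluster $c\in\mathcal C$ then receives an independent parameter $\theta_c$, uniform on the simplex (that is, Dirichlet$(1,\dots,1)$) and shared by all its pairs. We call $(\mathcal C,\theta)$ a *model*. In each episode, posterior sampling (PSRL) draws a model $(\mathcal C',\theta')$ from the posterior and plays $\pi(\theta')$.

**TCRL-Theoretic** This algorithm is PSRL with the following clustering prior. The states are arranged in a tree of depth $D$, built breadth-first from the start state. The states at one depth, together with one action, form a *block*. A block at depth $j\ge1$ is left unclustered with probability $1/2$. For each $i<j$, it is grouped by ancestors at depth $i$ with probability $1/(2j)$. Blocks are independent.

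We call the possible partitions of a block its *candidates*, and note that they are nested. Let $\Gamma$ be the number of distinct candidates, summed over blocks. Then

$$\Gamma\le\min\{N,\ |\mathcal A|(D+1)^2\}.$$

**Notation** Throughout, $C$ is an absolute constant that may change between lines, and

$$M=2NK\tau,\qquad L=12\,m\log M.$$

## 3 Related Work

**General bounds for posterior sampling** The bound of Mandel et al. [2016] comes from Osband et al. [2013], whose use of confidence sets for both the true and the sampled model we follow. Osband and Van Roy [2017] studied the dependence on $|\mathcal S|$ under independent Dirichlet priors. The strongest bound we know for arbitrary priors on tabular MDPs is $\tilde O(\sqrt{N\tau^3K}+|\mathcal S|N\tau^2)$, for rewards in $[0,1]$ [Goo and Hong, 2026].

**Clusters and mixtures** Asmuth et al. [2009] explore with a Chinese restaurant process prior over clusterings. Asadi et al. [2019] exploit state-action equivalence in optimistic algorithms. Hong et al. [2022] analyze posterior sampling with finite mixture priors, and their bounds grow as $\sqrt K$.

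**Rates below the square root** For bandits with smooth priors, Lai [1987] showed that the optimal Bayesian regret has order $\log^2K$, and Atsidakou et al. [2023] gave finite-time bounds. Both integrate a gap-dependent bound against the prior. Clustering priors put positive mass on exact equalities, and Section 5 shows that this rules out logarithmic regret. That evidence for a smaller nested model accumulates only polynomially is classical [Schwarz, 1978; Johnson and Rossell, 2010].

**Techniques** Lemma 8.2 is related to the isolation lemma and its continuous versions [Mulmuley *et al.*, 1987; Beier and Vöcking, 2006]. We apply it in a way that resembles gap clipping [Simchowitz and Jamieson, 2019]. Lemma 8.1(a) combines a Hellinger change of measure, as in Foster et al. [2021], with the $(1+1/\tau)$ recursion of Azar et al. [2017]. The lower bound uses the change-of-measure method of Lai and Robbins [1985].

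## 4 Regret of Thompson Clustering

In this section and the appendix we shift and scale returns to lie in $[0,1]$. The factor $\Lambda$ is restored in the theorems.

### 4.1 Preliminaries: Comparing two clustered models

Let $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance. We use the standard inequalities

$$\|p-p'\|_\infty\le\tfrac12\|p-p'\|_1\le h(p,p'),\qquad h(p,p')^2\le\min\{2,\mathrm{KL}(p\|p')\}.$$

If $p$ is uniform on the simplex and $p'$ is fixed, then

$$\Pr\big(h(p,p')\le\delta\big)\le(4\delta)^{m-1}.\tag{1}$$

Indeed, the first $m-1$ coordinates of $p$ have density $(m-1)!$ and must fall in an $\ell_1$ ball of volume $(4\delta)^{m-1}/(m-1)!$.

**Confidence** Fix a family $\mathcal U$ of at most $2N$ subsets of $\mathcal X$ that includes all singletons. The history consists of the past policies and trajectories. For $U\in\mathcal U$, let $n_U$ be the number of visits to $U$ in the history.

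A model *fits* the history if the following holds for every $U\in\mathcal U$ inside one of its clusters and every $1\le n\le n_U$: the empirical distribution of the first $n$ outcomes at $U$ is within Hellinger distance $\frac12\sqrt{L/n}$ of that cluster's parameter.

For $n$ independent draws from $p$, the empirical distribution satisfies $\Pr(\mathrm{KL}(\hat p\|p)>t)\le(n+1)^me^{-nt}$ [Cover and Thomas, 2006, Theorem 11.2.1]. By a union bound, any fixed true model fails to fit with probability at most

$$M^{m+1}e^{-L/4}\le M^{-3}.\tag{2}$$

Given the history, the true and sampled models are independent and identically distributed. So (2) also bounds the probability that the sampled model fails to fit.

**Cells** Consider episode $k$, with true model $(\mathcal C,\theta)$ and sampled model $(\mathcal C',\theta')$. Put $\pi=\pi(\theta)$ and $\pi'=\pi(\theta')$. A *cell* is a nonempty intersection of a cluster of $\mathcal C$ with a cluster of $\mathcal C'$. For a cell $e$ define

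$$n_e=\max\{n_U:U\in\mathcal U,\ U\subseteq e\},\qquad w_e=w(n_e),\qquad w(n)=\sqrt{\min\{2,L/n\}},$$

with $w(0)=\sqrt2$. Also put $w_x=w(n_{\{x\}})$. If both models fit, then

$$h(\theta_e,\theta'_e)\le w_e\le w_x\quad\text{for all }x\in e.\tag{3}$$

Rank the cells by decreasing $n_e$, breaking ties by a fixed order on subsets of $\mathcal X$. A cell is *leading* if it ranks first both in its $\mathcal C$-cluster and in its $\mathcal C'$-cluster. Otherwise it is *trailing*. There are no trailing cells when $\mathcal C=\mathcal C'$.

For a policy $\sigma$ and a set $U$, let $q^\sigma_U(\theta)$ be the probability that an episode visits $U$, and let $d^\sigma_U(\theta)$ be the expected number of visits. Set $s^\sigma_U=\sqrt{q^\sigma_Ud^\sigma_U}$, so that $q\le s\le d\le\tau q$. Define

$$Z_k=\sum_{e\text{ trailing}}w_e\,s_e^{\pi'}(\theta).$$

Call events $\Omega_1,\dots,\Omega_K$ *admissible* if each $\Omega_k$ satisfies three conditions:

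- it is determined by the history and the two models of episode $k$, symmetrically in the models;
- both models fit on $\Omega_k$;
- $\Pr(\Omega_k)\ge1-1/K$.

The next result, proved in Section 8, charges all but a polylogarithmic part of the regret to trailing cells.

**Proposition 4.1.** *For any clustering prior and any admissible events, PSRL satisfies*

$$\mathbb ER(T)\le C\sum_k\mathbb E[\mathbf 1_{\Omega_k}Z_k]+CN^2\tau^4L^4.$$

We bound the sum one scale at a time. For $n\in\{2\tau,4\tau,8\tau,\dots\}$, let $\mathcal T_{k,n}$ be the set of trailing cells in episode $k$ with $n\le n_e<2n$. We take this set to be empty outside $\Omega_k$.

**Lemma 4.2.** *Suppose that $B_1,B_2\ge1$ and that the following hold for every such $n$.*

*(i) The number of visits made in episode $k$ to cells of $\mathcal T_{k,n}$, summed over $k$, is at most $3B_1n$.*

*(ii) For every $k$, $\ \mathbb E|\mathcal T_{k,n}|\le B_1B_2(8w(n))^{m-1}$.*

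*Then $\sum_k\mathbb E[\mathbf 1_{\Omega_k}Z_k]\le CB_1L(B_2K)^{1/(m+1)}+CN\tau$.*

*Proof.* Given the history and both models, $d_e^{\pi'}(\theta)$ is the expected number of visits to $e$ in the episode actually played. A pair receives at most $3\tau$ visits in episodes that begin with its count below $2\tau$. Since $s\le d$, cells with $n_e<2\tau$ contribute at most $CN\tau$.

At scale $n$, the expected sum of $d_e^{\pi'}(\theta)$ over $k$ and $e\in\mathcal T_{k,n}$ is at most $3B_1n$. The corresponding sum of $q_e^{\pi'}(\theta)$ is at most the smaller of $3B_1n$ and $KB_1B_2(64L/n)^{(m-1)/2}$. By Cauchy–Schwarz and $w_e\le\sqrt{L/n}$, this scale contributes at most

$$3B_1\sqrt L\,\min\Big\{\sqrt n,\ \sqrt{B_2K}\,(64L/n)^{(m-1)/4}\Big\}.$$

Use the first entry for $n\le64L(B_2K)^{2/(m+1)}$ and the second for larger $n$. Both sums are geometric, and each is at most $CB_1L(B_2K)^{1/(m+1)}$. □

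### 4.2 Arbitrary clustering priors

A well-sampled trailing cell forces two distinct clusters to have nearly equal parameters. By (1), this is rare.

**Theorem 4.3.** *For every clustering prior, the Bayesian regret of PSRL is at most*

$$C\Lambda\Big(NL\,(NK)^{1/(m+1)}+N^2\tau^4L^4\Big).$$

*If the prior is supported on a single partition, the first term can be dropped.*

*Proof.* Let $\mathcal U$ consist of the singletons, and let $\Omega_k$ be the event that both models fit. These events are admissible by (2).

A pair in a cell of $\mathcal T_{k,n}$ begins episode $k$ with count below $2n$. It receives at most $2n+\tau\le3n$ visits in such episodes. So (i) holds with $B_1=N$.

A cell $e\in\mathcal T_{k,n}$ shares a cluster of one model with another cell $e'$ having $n_{e'}\ge n$. In the other model, $e$ and $e'$ lie in different clusters, whose parameters are within $2w(n)$ by (3). Choose a pair from each of $e$ and $e'$. Different cells $e$ give different elements of $\mathcal X^2$. Each model is distributed according to the prior, so (1) gives

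$$\mathbb E|\mathcal T_{k,n}|\le2N^2(8w(n))^{m-1}.$$

Thus (ii) holds with $B_2=2N$, and we apply Lemma 4.2 and Proposition 4.1. With a single partition, $Z_k=0$. □

### 4.3 TCRL-Theoretic

Theorem 4.3 already covers TCRL-Theoretic, but its prior allows more. One choice of candidate governs a whole block, so evidence from a few states settles the choice for all of them.

**Theorem 4.4.** *The Bayesian regret of TCRL-Theoretic is at most*

$$C\Lambda\Big(\Gamma L^{20}K^{1/(m+1)}+N^2\tau^4L^4\Big).$$

Let $\mathcal U$ contain the singletons and all clusters of all candidates. Any two of these sets are nested or disjoint, so there are at most $2N$ of them. Every cell now belongs to $\mathcal U$, and $n_e$ is its total number of visits.

Fix a block and two distinct candidates $\mathcal F$ and $\mathcal G$, with $\mathcal F$ the finer. The cells for this pair are the clusters of $\mathcal F$. In each cluster of $\mathcal G$, call the first cell ever visited the *pioneer*. A cell becomes *active* at its second visit, unless it is a pioneer. Let $P_{\mathcal F}$ and $P_{\mathcal G}$ denote probability conditional on the block's true partition.

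**Lemma 4.5.** *There is an integer $1\le J\le CL^{11}$ for which the following hold.*

*(a) In any episode, the probability that the true and sampled partitions are $\mathcal F$ and $\mathcal G$ respectively, and that the history has more than $J$ active cells, is at most $2M^{-3}$.*

*(b) Consider the event that one of the first $J$ cells to become active has its true parameter within Hellinger distance $\delta$ of that of its pioneer or of an earlier active cell. Under $P_{\mathcal F}$, this event has probability at most $J^2m(m+1)(4\delta)^{m-1}$.*

*Proof.* (a) The probability of a history $H$ together with these two partitions is

$$\Pr(H)\Pr(\mathcal F\mid H)\Pr(\mathcal G\mid H)\le\min\{P_{\mathcal F}(H),P_{\mathcal G}(H)\}.$$

We bound the sum of the right side over histories with more than $J$ active cells.

At a step $t$ that visits a cell $e\subseteq c\in\mathcal G$, the two hypotheses predict outcome $o$ with probabilities

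$$p^{\mathcal F}_t(o)=\frac{n_e(o)+1}{n_e+m},\qquad p^{\mathcal G}_t(o)=\frac{n_c(o)+1}{n_c+m}.$$

Here $n_e(o)$ and $n_c(o)$ count occurrences of $o$, and all counts are taken just before the step. All other factors of $P_{\mathcal F}(H)$ and $P_{\mathcal G}(H)$ agree, because blocks are independent.

Put $h_t=h(p_t^{\mathcal F},p_t^{\mathcal G})$ and $\Sigma(H)=\sum_th_t^2$. The vector $\sqrt{p_t^{\mathcal F}p_t^{\mathcal G}}/(1-h_t^2/2)$ is a probability distribution. Multiplying over steps gives

$$\sum_H\sqrt{P_{\mathcal F}(H)P_{\mathcal G}(H)}\;e^{\Sigma(H)/2}\le1.$$

Hence histories with $\Sigma\ge6\log M$ contribute at most $M^{-3}$.

Let $n_1=144m^2L$. Call a history *stable* if, in each $c\in\mathcal G$, any two predictions $p_t^{\mathcal G}$ made with $n_c\ge n_1$ differ by at most $1/(6m)$ in every coordinate. If the true partition is $\mathcal G$ and the true model fits, each such prediction is within $\frac12\sqrt{L/n_1}+m/n_1\le1/(12m)$ of $\theta_c$ in every coordinate. By (2), unstable histories contribute at most $M^{-3}$.

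It remains to count the active cells in a stable history with $\Sigma<6\log M$. Call an active cell *late* if $n_c\ge n_1$ at its first visit, and *early* otherwise.

For a late cell, let $o$ be its first outcome. At its first two visits, $p_t^{\mathcal F}(o)$ equals $1/m$ and then $2/(m+1)$. These differ by at least $1/(3m)$. By stability, one of the two visits has $h_t\ge1/(12m)$. So there are at most $144m^2\Sigma$ late cells.

A cluster $c$ has at most $n_1$ early cells. Suppose it has at least one, and consider the first visit to $c$ outside its pioneer. At that step $1\le n_c<n_1$ and $p_t^{\mathcal F}$ is uniform. We claim that the two predictions differ at this visit or at the next visit to $c$. The next visit exists because $c$ has an active cell.

If the predictions agree at this visit, the pioneer has seen every outcome exactly $i$ times, for some $i\ge1$. Let $o$ be the outcome now observed. At the next visit to $c$,

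$$p_t^{\mathcal F}(o)\in\Big\{\frac1m,\frac2{m+1}\Big\},\qquad \frac1m<p_t^{\mathcal G}(o)=\frac{i+2}{m(i+1)+1}<\frac2{m+1}.$$

This proves the claim. The differing predictions are fractions with denominators at most $m+1$ and $2n_1$ respectively, so $h_t\ge1/(4mn_1)$ at that step. There are therefore at most $16m^2n_1^3\Sigma$ early cells in the block.

In total there are at most $Cm^8L^3\log M\le CL^{11}$ active cells. We take $J$ to be this bound, rounded up.

(b) Condition on the history through the step at which the $i$th cell becomes active. Under $P_{\mathcal F}$, the cell parameters have independent Dirichlet posteriors. The new active cell has exactly two observations, so its posterior density is at most $m(m+1)$ times the uniform density. It is compared with at most $i$ other cells. Apply (1) and sum over $i\le J$. □

*Proof of Theorem 4.4.* Let $\Omega_k$ be the event that both models fit and that, in each block where their partitions differ, at most $J$ cells are active for that pair of partitions. There are at most $N^2$ ordered pairs of candidates. By (2), Lemma 4.5(a) and symmetry, $\Omega_k$ fails with probability at most $(2+2N^2)M^{-3}\le1/K$. So these events are admissible.

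A cell of $\mathcal T_{k,n}$ shares its coarse cluster with another cell, and both have at least $n\ge2$ visits. It is therefore either active or the pioneer of an active cell. For a given block and pair of candidates, at most $2J$ cells can play this role over the whole run: the first $J$ to become active, and their pioneers.

The true partition never changes, so at most $2J\Gamma$ distinct cells ever appear in the sets $\mathcal T_{k,n}$. Each receives at most $3n$ visits in episodes that begin with its count below $2n$. Thus (i) holds with $B_1=2J\Gamma$.

For (ii), symmetry lets us assume, at the cost of a factor of two, that the true partition of a block is the finer one, $\mathcal F$. Suppose the block contains a cell of $\mathcal T_{k,n}$. The two cells above have the same sampled parameter, so by (3) their true parameters are within $2w(n)$. The event of Lemma 4.5(b) then occurs with $\delta=2w(n)$. The block contributes at most $2J$ cells. Averaging over $\mathcal F$ with its prior weights, and summing over $\mathcal G$ and over blocks, gives

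$$\mathbb E|\mathcal T_{k,n}|\le4\Gamma J^3m(m+1)(8w(n))^{m-1}.$$

So (ii) holds with $B_2=2J^2m(m+1)$. Finally,

$$B_1LB_2^{1/(m+1)}\le C\Gamma LJ^{5/3}\le C\Gamma L^{20},$$

and we apply Lemma 4.2 and Proposition 4.1. □

## 5 Lower Bounds

The exponent cannot be improved, even by changing the algorithm. Below, $c_m$ and $c_{m,\tau}$ are positive constants that depend only on their subscripts.

**Theorem 5.1.** *Let $m\ge2$, and let the dynamics be drawn from the TCRL-Theoretic prior.*

*(a) For every $\tau\ge3$ and $K\ge1$, there is a problem with seven states, two actions and rewards in $[0,1]$ on which every algorithm has Bayesian regret at least $c_m\tau K^{1/(m+1)}$.*

*(b) For every $\tau\ge5$, there is a single problem with six states, two actions and rewards in $\{-1,0,1\}$ on which every algorithm, for every $K$, has Bayesian regret at least*

$$c_{m,\tau}\,K^{\frac1{m+1}\left(1-\frac1{\tau-3}\right)}.$$

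In both problems, action $i\in\{1,2\}$ leads from the start state to a state $s_i$, which cannot be entered in any other way. Depth one of the tree is then $\{s_1,s_2\}$. Write $p=\theta_{(s_1,1)}$ and $p'=\theta_{(s_2,1)}$. These are equal with probability $1/2$ and independent otherwise. They are independent of the remaining parameters, which we denote by $\zeta$.

**Lemma 5.2.** *Suppose the best expected return through $s_1$, minus that through $s_2$, equals $\lambda(p(1)+\epsilon-p'(1))$, where $\lambda>0$ is a constant and $\epsilon$ is a function of $\zeta$. Whenever $0<\epsilon\le1/(8m^2)$, every algorithm satisfies*

$$\mathbb E[R(T)\mid\zeta]\ge c_m\lambda\min\{1/\epsilon,\ K\epsilon^m\}.$$

*Proof.* With probability $2^{1-m}$, all entries of $p$ are at least $1/(2m)$. Fix such a $p$. Let $Y$ count the episodes through $s_2$, and let $u$ be its mean when $p'=p$. The regret in that case is at least $\lambda\epsilon u$. This suffices if $u\ge\min\{K/8,\,1/(288m^3\epsilon^2)\}$, so assume otherwise.

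Consider those $p'$ with

$$p'(1)-p(1)\in[2\epsilon,3\epsilon],\qquad p'(o)-p(o)\in[0,\epsilon]\ \text{ for }1<o<m.$$

They have conditional prior probability $\frac12(m-1)!\,\epsilon^{m-1}$. Each has entries at least $1/(4m)$ and satisfies $\|p-p'\|_1\le3m\epsilon$. Hence

$$\mathrm{KL}(p\|p')\le\sum_o\frac{(p(o)-p'(o))^2}{p'(o)}\le36m^3\epsilon^2.$$

By the chain rule, the divergence from the law of the run when $p'=p$ to its law under such a $p'$ is at most $36m^3\epsilon^2u\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Markov's inequality gives $\Pr(Y>K/2)\le1/4$ when $p'=p$. So under the alternative, $Y\le K/2$ with probability at least $1/2$. There, each episode through $s_1$ loses at least $\lambda\epsilon$, and the regret is at least $\lambda\epsilon K/4$. Multiplying by the prior probability finishes the proof. □

*Proof of Theorem 5.1.* Put $\epsilon_0=K^{-1/(m+1)}/(8m^2)$. All rewards not mentioned are zero.

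**Seven-state environment** From $s_i$, action 1 with outcome 1 leads to an absorbing state $s_i^+$. Everything else leads to an absorbing state $s_i^-$. The rewards per step in $s_1^+,s_1^-,s_2^+,s_2^-$ are $(1+\epsilon_0)/2$, $\epsilon_0/2$, $1/2$ and $0$. Lemma 5.2 applies with $\lambda=(\tau-2)/2$ and $\epsilon=\epsilon_0$, which proves (a).

**Six-state environment** At $s_1$ and $s_2$, action 1 with outcome 1 pays 1. State $s_1$ always leads to a waiting state, and $s_2$ always leads to a toll state. In the waiting state, action 1 with outcome 1 stays put, and everything else leads to the toll state. The toll state pays $-1$ and leads to an absorbing state.

Let $z$ be the probability of outcome 1 under action 1 in the waiting state. The toll is avoided only by waiting successfully at steps $3,\dots,\tau-1$. So Lemma 5.2 applies with $\lambda=1$ and $\epsilon=z^{\tau-3}$.

Since $z$ is Beta$(1,m-1)$, the event $\epsilon\in[\epsilon_0/2,\epsilon_0]$ has probability at least $c_{m,\tau}\epsilon_0^{1/(\tau-3)}$. On this event the conditional regret is at least $c_m/\epsilon_0$, which proves (b). □

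## 6 Discussion

Theorems 4.4 and 5.1(a) identify the exponent of the Bayesian regret of TCRL-Theoretic, in the worst case over the known reward and transition functions. For fixed $m$, they also show that the leading term has the right dependence on $\tau$, up to logarithms.

Theorem 5.1(b) shows that polynomial regret does not require rewards tuned to $K$. If the clustering in that problem were revealed, the regret would be polylogarithmic by Theorem 4.3. The polynomial growth is therefore the cost of not knowing the clusters.

Our bounds improve on the square-root bounds once $K$ exceeds a fixed polynomial in $N$, $\tau$ and $m$. For shorter runs the earlier bounds can be smaller. We do not claim that the additive term, the powers of $L$, or the dependence on $N$ and $\Gamma$ are optimal. Like the theorem they improve, our results assume that the environment is drawn from the prior and that sampling is exact. They do not cover the approximate sampler TCRL-Relaxed.

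## 7 Conclusion

We showed that TCRL-Theoretic has Bayesian regret $\tilde O(T^{1/(m+1)})$, that no algorithm has a smaller exponent under its prior, and that the same rate is attained under every clustering prior. The optimal dependence on the numbers of states and actions remains open, as does the question of whether an efficient approximate sampler over all partitions can keep this exponent.

## 8 Appendix

We prove Proposition 4.1 using two lemmas.

Fix a policy $\sigma$, and let $x_t$ and $o_t$ be the pair and outcome at step $t$ of an episode. Let $W_t^\theta(o)\in[0,1]$ be the expected return of the whole episode when the first $t-1$ outcomes are as observed, $o_t=o$, and later outcomes follow $\theta$. For a vector $v$ with zero sum, define

$$\partial_UV^\sigma(\theta)[v]=\mathbb E_\theta\sum_t\mathbf 1\{x_t\in U\}\langle v,W_t^\theta\rangle.$$

This is the derivative of $V^\sigma$ when every $\theta_x$ with $x\in U$ moves in direction $v$. It is additive over disjoint sets $U$.

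**Lemma 8.1.** *Suppose $h(\theta_x,\vartheta_x)\le w_x$ for all $x$, and let $\mathcal E_0=\sum_xd_x^\sigma(\theta)w_x^2$.*

*(a) Every function $\chi$ of the episode with values in $[0,1]$ satisfies $\mathbb E_\vartheta\chi\le3\,\mathbb E_\theta\chi+6\tau\mathcal E_0$.*

*(b) $\big|V^\sigma(\vartheta)-V^\sigma(\theta)-\sum_x\partial_xV^\sigma(\theta)[\vartheta_x-\theta_x]\big|\le3\tau\mathcal E_0$.*

*(c) If $\theta_x=p$ for all $x\in U$ and $h(p,p')\le w$, then*

$$\big|\partial_UV^\sigma(\theta)[p'-p]\big|\le2w\,s_U^\sigma(\theta)+w^2d_U^\sigma(\theta).$$

*Proof.* Put $u_x=\sqrt{\vartheta_x}-\sqrt{\theta_x}$ and $v_x=\vartheta_x-\theta_x=2\sqrt{\theta_x}\,u_x+u_x^2$, with operations taken coordinatewise.

(a) We have $\vartheta_x\le(1+1/\tau)\theta_x+2\tau u_x^2$. Let $\chi_t$ be the expectation of $\chi$ when the first $t$ outcomes are given and the rest follow $\vartheta$. Then

$$\chi_{t-1}\le(1+1/\tau)\,\mathbb E_\theta[\chi_t\mid o_1,\dots,o_{t-1}]+2\tau w_{x_t}^2.$$

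Iterate, using $(1+1/\tau)^\tau\le3$.

(b) Telescoping over steps gives $V^\sigma(\vartheta)-V^\sigma(\theta)=\mathbb E_\theta\sum_t\langle v_{x_t},W_t^\vartheta\rangle$. The remainder is thus $\mathbb E_\theta\sum_t\langle v_{x_t},Y_t\rangle$, where $Y_t=W_t^\vartheta-W_t^\theta$ has entries in $[-1,1]$.

The same identity, started at step $t+1$, gives $|Y_t(o_t)|\le\mathbb E_\theta[\sum_{j>t}w_{x_j}\mid o_1,\dots,o_t]$. Hence $\mathbb E_\theta Y_t(o_t)^2\le\tau\mathcal E_0$. Also,

$$|\langle v_x,Y_t\rangle|\le2w_x\langle\theta_x,Y_t^2\rangle^{1/2}+w_x^2\le(\tau+1)w_x^2+\langle\theta_x,Y_t^2\rangle/\tau.$$

Taking expectations and summing over $t$ bounds the remainder by $(2\tau+1)\mathcal E_0$.

(c) Let $u=\sqrt{p'}-\sqrt p$ and $\eta=\|u\|_2^2\le w^2$. Split

$$p'-p=(2\sqrt p\,u+\eta p)+(u^2-\eta p).$$

Both parts have zero sum. The second contributes at most $\eta\,d_U^\sigma$ in absolute value.

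The first equals $p\,\xi$, where $\xi=2u/\sqrt p+\eta$ has mean zero and variance at most $4\eta$ under $p$. Its contribution is the expectation of the return times $\sum_t\mathbf 1\{x_t\in U\}\xi(o_t)$. This martingale sum has second moment at most $4\eta\,d_U^\sigma$, and it vanishes unless $U$ is visited. Cauchy–Schwarz bounds the contribution by $2w\sqrt{q_U^\sigma d_U^\sigma}$. □

The second lemma says that moving one cluster's parameter by $t$ rarely makes it worthwhile to change policy. For a model $(\mathcal C,\theta)$, a cluster $c\in\mathcal C$ and $\pi=\pi(\theta)$, define

$$g_c^\sigma=\max_{o,o'}\ \partial_c(V^\sigma-V^\pi)(\theta)[\mathbf 1_o-\mathbf 1_{o'}]\ \ge0,$$

$$\phi_c(\theta,t)=\max_\sigma\frac{\big(t\,g_c^\sigma-V^\pi(\theta)+V^\sigma(\theta)\big)_+}{q_c^\sigma(\theta)+q_c^\pi(\theta)+1/K}.$$

**Lemma 8.2.** *For $t\ge0$, the function $\phi_c(\theta,t)$ is nondecreasing in $t$ and at most $\tau t$. Under a clustering prior,*

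$$\mathbb E[\phi_c(\theta,t)\mid\mathcal C]\le Cm^3\tau^2t^2\log M.$$

*Proof.* The first two claims follow from $0\le g_c^\sigma\le\tau(q_c^\sigma+q_c^\pi)$.

Fix $o\ne o'$. Condition on $\ell=\theta_c(o)+\theta_c(o')$ and on all other coordinates of all cluster parameters. Then $z=\theta_c(o)$ is uniform on $[0,\ell]$. The probability $q_c^\sigma$ of reaching $c$ does not depend on $z$.

Allow the outcome distribution on $c$ to differ between time steps. The value $V^\sigma$ is affine in each of these $\tau$ distributions. It stays in an interval of length $q_c^\sigma$, because episodes that avoid $c$ are unaffected. In direction $\mathbf 1_o-\mathbf 1_{o'}$, its first partial derivatives are therefore at most $q_c^\sigma$ in absolute value, and its mixed second partials are at most $2q_c^\sigma$. As a function of $z$, it follows that

$$|(V^\sigma)'|\le\tau q_c^\sigma,\qquad|(V^\sigma)''|\le2\tau^2q_c^\sigma.$$

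Let $\beta\in[1/K,4]$ be a power of two for which some policy has $q_c^\sigma\le\beta$. For each such policy, $V^\sigma(z)+\beta\tau^2z^2$ is convex and $3\beta\tau^2$-Lipschitz on $[0,\ell]$. Extend it to $\mathbb R$ by its tangent lines at the endpoints. Let $F_\beta$ be the maximum of these functions, and put

$$\Delta_\beta(z)=F_\beta(z+t)+F_\beta(z-t)-2F_\beta(z)\ge0.$$

Since $F_\beta$ is convex and Lipschitz,

$$\int_{\mathbb R}\Delta_\beta(z)\,dz=t^2\big(F_\beta'(+\infty)-F_\beta'(-\infty)\big)\le6\beta\tau^2t^2.$$

Given $z$ and $\sigma$, take the least power of two $\beta\ge q_c^\sigma+q_c^\pi+1/K$. Both $\sigma$ and $\pi$ enter $F_\beta$, and $\pi$ attains the maximum at $z$. Bound $F_\beta(z+t)$ from below by the tangent at $z$ for $\sigma$, and $F_\beta(z-t)$ by the tangent at $z$ for $\pi$. This gives

$$t\,(V^\sigma-V^\pi)'(z)-V^\pi(z)+V^\sigma(z)\le\Delta_\beta(z).$$

Hence $\phi_c\le\sum_{o\ne o'}\sum_\beta2\Delta_\beta(z)/\beta$. Each summand has conditional mean at most $12\tau^2t^2/\ell$, and there are at most $Cm^2\log M$ summands. Finally, $\mathbb E[1/\ell]=m-1$, since $\ell$ is Beta$(2,m-2)$ for $m>2$ and equals 1 for $m=2$. □

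*Proof of Proposition 4.1.* Fix an episode in which both models fit, and write $Z=Z_k$. Let $c(x)$ be the cluster of $\mathcal C$ containing $x$. Define

$$\mathcal E=\sum_x\big(d_x^{\pi'}(\theta)+d_x^\pi(\theta')\big)w_x^2,\qquad\Phi=\frac1N\sum_xd_x^{\pi'}(\theta)\,\phi_{c(x)}(\theta,2Nw_x).$$

Let $Z'$ and $\Phi'$ be the same quantities with the models exchanged. Put $f=V^{\pi'}-V^\pi$, so that $f(\theta)\le0\le f(\theta')$. The regret of the episode is $-f(\theta)\le f(\theta')-f(\theta)$. We will show that

$$f(\theta')-f(\theta)\le C\big(Z+Z'+\Phi+\Phi'+N\tau^3\mathcal E+N\tau/K\big).\tag{4}$$

**Step 1: Changing the model.** Apply Lemma 8.1(a) to $\pi$, with base parameter $\theta'$ and $\vartheta=\theta$. We obtain

$$q_e^\pi(\theta)\le3q_e^\pi(\theta')+6\tau\mathcal E,\qquad d_e^\pi(\theta)\le3d_e^\pi(\theta')+6\tau^2\mathcal E.$$

Multiplying these and using $d\le\tau q\le\tau s$ gives

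$$s_e^\pi(\theta)\le3s_e^\pi(\theta')+6\tau^2\mathcal E.\tag{5}$$

The choice $\chi=\sum_tw_{x_t}^2/(2\tau)$ similarly gives

$$\sum_x\big(d_x^\pi(\theta)+d_x^{\pi'}(\theta)\big)w_x^2\le16\tau^2\mathcal E.\tag{6}$$

For each cell define

$$y_e=s_e^\pi(\theta)+s_e^{\pi'}(\theta),\qquad\rho_e=w_e^2\big(d_e^\pi(\theta)+d_e^{\pi'}(\theta)\big),\qquad b_e=2w_ey_e+\rho_e.$$

By Lemma 8.1(c),

$$|\partial_ef(\theta)[p-\theta_e]|\le b_e\quad\text{whenever }h(p,\theta_e)\le w_e.\tag{7}$$

By (3), (5) and (6),

$$\sum_e\rho_e\le16\tau^2\mathcal E,\qquad\sum_{e\text{ trailing}}b_e\le6(Z+Z')+CN\tau^2\mathcal E.\tag{8}$$

**Step 2: An intermediate parameter.** Let $I$ be the set of cells with $s_e^{\pi'}(\theta)\ge s_e^\pi(\theta')$. Let $\bar\theta$ equal $\theta'$ on these cells and $\theta$ elsewhere, and put $v_e=\theta'_e-\theta_e$. Lemma 8.1(b) and (6) give

$$f(\bar\theta)-f(\theta)\le\sum_{e\in I}\partial_ef(\theta)[v_e]+48\tau^3\mathcal E.\tag{9}$$

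By (7), a trailing cell contributes at most $b_e$ to this sum.

**Step 3: Leading cells.** Let $e\in I$ be leading, with $e\subseteq c\in\mathcal C$. Every other cell $e'$ of $c$ is trailing and has $w_{e'}\ge w_e$. In this step, sums over $e'$ range over these other cells.

If $y_e\le\sum_{e'}y_{e'}$, then $e$ contributes at most $b_e\le\sum_{e'}b_{e'}+\rho_e$.

Otherwise, write $\partial_e=\partial_c-\sum_{e'}\partial_{e'}$. Since $\theta_{e'}=\theta_e$ and $w_e\le w_{e'}$, inequality (7) applies to each $e'$ in direction $v_e$. Also, $v_e$ is a nonnegative combination of vectors $\mathbf 1_o-\mathbf 1_{o'}$ with total weight $\frac12\|v_e\|_1\le w_e$. Hence

$$\partial_ef(\theta)[v_e]\le\sum_{e'}b_{e'}+w_e\,g_c^{\pi'}.$$

In this case, $q\le s$, inequality (5) and $e\in I$ give

$$q_c^\pi(\theta)+q_c^{\pi'}(\theta)\le2y_e\le8d_e^{\pi'}(\theta)+12\tau^2\mathcal E.$$

Now use the definition of $\phi_c$ at $t=2Nw_e$, together with $\phi_c\le\tau t$:

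$$w_e\,g_c^{\pi'}\le\frac{-f(\theta)}{2N}+\frac4N\,d_e^{\pi'}(\theta)\,\phi_c(\theta,2Nw_e)+C\big(\tau^3\mathcal E+\tau/K\big).$$

There are at most $N$ leading cells, and no two share a cluster. Substitute both cases into (9), and use (8), $w_e\le w_x$ and the monotonicity of $\phi_c$. This yields

$$f(\bar\theta)-f(\theta)\le-\tfrac12f(\theta)+C\big(Z+Z'+\Phi+N\tau^3\mathcal E+N\tau/K\big).$$

The parameter $\bar\theta$ differs from $\theta'$ only on cells outside $I$, where the inequality defining $I$ is reversed. So the same argument with the models exchanged yields

$$f(\theta')-f(\bar\theta)\le\tfrac12f(\theta')+C\big(Z+Z'+\Phi'+N\tau^3\mathcal E+N\tau/K\big).$$

Adding the two inequalities and rearranging proves (4).

**Step 4: Summing over episodes.** Episodes outside $\Omega_k$ contribute at most 1 in total. By symmetry, $\mathbf 1_{\Omega_k}Z'$ has the same mean as $\mathbf 1_{\Omega_k}Z$. The same holds for $\Phi'$ and $\Phi$, and for the two halves of $\mathcal E$.

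In expectation, $d_x^{\pi'}(\theta)$ can be replaced by the actual number $\nu_{k,x}$ of visits to $x$ in episode $k$. Episodes that visit $x$ begin with distinct counts $n_{k,x}$. So for every $\psi\ge0$,

$$\sum_k\nu_{k,x}\,\psi(n_{k,x})\le\tau\sum_{n=0}^{K\tau}\psi(n).$$

This holds on every run, so $\psi$ may depend on the true model. Note also that $\sum_{n=0}^{K\tau}w(n)^2\le CL\log M$.

Taking $\psi(n)=w(n)^2$ gives

$$\sum_k\mathbb E\,\mathcal E\le CN\tau L\log M.$$

Taking $\psi(n)=\phi_{c(x)}(\theta,2Nw(n))$ and applying Lemma 8.2 gives

$$\sum_k\mathbb E\,\Phi\le CN^2\tau^3m^3L\log^2M\le CN^2\tau^3L^4.$$

Summing (4) over the episodes completes the proof. □
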